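# FedProbe: Federated Split Learning with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Split learning lets small clients train a large model, at the price of exchanging an activation vector for every sample. FedLite lowers this price by clustering the activations, but its convergence guarantee has an error floor proportional to the squared quantization error. We show that clustering can improve the communication exponent without leaving any floor, and we determine the best exponent. Suppose the activations lie in $\mathbb R^d$ and have covering dimension $k\le d$. Under mean-square smoothness, our method finds an $\epsilon$-stationary point with stateless clients and $\tilde O(d\,\epsilon^{-3+2/(k+2)})$ bits across the cut. This improves on the $\epsilon^{-4}$ dependence of SGD-based split methods and the $\epsilon^{-3}$ dependence of variance reduction. We prove a lower bound that matches in both $d$ and $\epsilon$, up to logarithmic factors, for all interactive protocols with unlimited local computation.

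## 1 Introduction

In split learning (SL), clients hold the data and the first layers of a network, and a server holds the remaining layers (Vepakomma et al., 2018; Thapa et al., 2020). Activations and their gradients cross the cut between the two parts in every iteration. Wang et al. (2022a) observed that the activations in a batch resemble one another. Their method, FedLite, clusters the batch and transmits the centroids.

**Limitations of existing guarantees.** The main theorem of FedLite bounds the squared gradient norm by the mini-batch SGD error plus a term of order $\kappa^2$, where $\kappa$ is the quantization error. Accuracy $\epsilon$ therefore requires clusters of radius $O(\epsilon)$. Later methods converge exactly by revisiting samples, but their rates do not benefit from similarity between different samples. This leaves open how much communication that similarity can save.

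**Contributions.** We answer this question up to logarithmic factors.

- Under the assumptions of the FedLite theorem, we remove its floor for every quantizer, using one extra activation per iteration (Theorem 4.1). If the activations have covering dimension $k$, then $O(B^{k/(k+2)})$ vectors per client give the SGD rate for batch size $B$ (Corollary 4.2).
- Under mean-square smoothness, we reach an $\epsilon$-stationary point with $O(\epsilon^{-3+2/(k+2)})$ vectors in total. The method uses $O(\epsilon^{-2})$ rounds, $O(\epsilon^{-3})$ samples and no client state (Theorem 4.3).
- Without mean-square smoothness, stateful clients attain the same exponent at the cost of a factor of the model size (Theorem 4.4).
- Our main technical result is that every protocol needs $\tilde\Omega(d\,\epsilon^{-3+2/(k+2)})$ bits, even for models with $O(\log(1/\epsilon))$ trainable parameters (Theorem 5.1).

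Bounded activations always have covering dimension at most $d$. The gain is substantial when $k$ is small.

## 2 Background and Related Works

**Split Learning.** There are $M$ clients with finite datasets. The objective is
$$F(w)=\mathbb E_\xi f(w;\xi),\qquad f(w;\xi)=h(w_s;u(w_c;\xi)),\qquad w=[w_c;w_s],$$
where $\xi$ is uniform on the pooled data. A client computes $z=u(w_c;\xi)\in\mathbb R^d$ and its Jacobian $J(w_c;\xi)$. Only the server can evaluate $h$. A label, if present, is treated as part of $z$. We write $|w|$ for the number of parameters.

**Activation Compression.** AQ-SGD (Wang et al., 2022b) and EF-VFL (Valdeira et al., 2024) converge exactly by storing an activation for each sample. SplitCom and SplitLite (Li et al., 2026a,b) also use caches. Clapping (Kong et al., 2025) avoids per-sample storage. Its rate is $O(T^{-1/3})$, or $O(T^{-1/2})$ if fresh samples are sent uncompressed.

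**Variance Reduction.** Our algorithms combine two known ideas. The first is to integrate a coarse approximation exactly and sample the remainder. It goes back to Bakhvalov (1959), and related ideas appear in ClusterSVRG (Allen-Zhu et al., 2016) and the induced compressor (Horváth and Richtárik, 2021). The second is recursive gradient estimation (Fang et al., 2018; Li et al., 2021), in the nested and tree forms of Zhou et al. (2018) and Asi et al. (2021). Jadbabaie et al. (2020) save gradient queries when the loss is smooth in low-dimensional data. Here the data are arbitrary, and the clustered points move with the model.

**Lower Bounds.** Arjevani et al. (2023) prove an $\Omega(\epsilon^{-3})$ oracle bound under mean-square smoothness. Peng et al. (2026) prove $\Omega(\sqrt n\,\epsilon^{-2})$ for sums of $n$ individually smooth functions, by hiding a weak signal in all components. Our construction also uses such a signal. Huang et al. (2022) treat algorithms built from a given class of compressors. These results do not restrict parties who know their own functions completely and may send arbitrary messages.

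Hidden paths are a standard tool in query bounds for stationary points (Vavasis, 1993; Bubeck and Mikulincer, 2020; see also arXiv:2612.42959). They also appear in communication bounds for discrete local search (Babichenko et al., 2019). We build one that passes through a narrow cut, and analyze it with results of Hadar et al. (2019) and Chattopadhyay et al. (2021).

## 3 Baseline: the FedLite Algorithm

**One Iteration.** FedLite selects $S$ clients with $B$ samples each and proceeds as follows.

1. Each client quantizes its activations $z$ to $\tilde z$ and uploads them.
2. The server differentiates $h$ at $\tilde z$ and returns $\nabla_zh$.
3. The model moves against the batch average of
$$\tilde g(w;\xi)=\big[J^\top\big(\nabla_zh(w_s;\tilde z)+\lambda(z-\tilde z)\big);\ \nabla_{w_s}h(w_s;\tilde z)\big],$$
where $\lambda\ge0$ is a correction parameter.

**Its Guarantee.** The analysis uses three assumptions, with operator norms on matrices.

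- **(A1)** $F$ is $L$-smooth and $F(w^{(0)})-\inf F\le\Delta$.
- **(A2)** For each $n$, one can draw a batch $\mathcal B$ of $n$ samples from at most $S$ clients whose mean gradient $g_{\mathcal B}(w)$ is unbiased with variance at most $\sigma^2/n$. FedLite takes $n=BS$.
- **(A3)** Everywhere, $\|\nabla_z\nabla_{w_s}h\|\le\Lambda_1$, $\|\nabla_z^2h-\lambda I\|\le\Lambda_2$ and $\|J\|\le\Lambda_3$.

Put $\Lambda^2=\Lambda_1^2+\Lambda_2^2\Lambda_3^2$. For step size $\alpha=\sqrt{BS/T}\le1/(4L)$, the proof of Theorem 4.1 of Wang et al. (2022a) arrives at
$$\min_{t<T}\mathbb E\|\nabla F(w^{(t)})\|^2\le\frac{4\Delta+4L\sigma^2}{\sqrt{BST}}+\Big(4L\sqrt{\tfrac{BS}{T}}+2\Big)\Lambda^2\kappa^2,\tag{1}$$
where $\kappa=\max\|z-\tilde z\|$. In place of our $\Lambda_2$ they write the largest eigenvalue of $\nabla_z^2h$ minus $\lambda$. Their argument needs the operator norm in (A3).

**Further Assumptions.** Some of our results also use the following.

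- **(A4) Covering dimension $k$.** For every $w_c$ and integer $K\ge2$, the activations of all samples can be covered by $K$ balls of radius $RK^{-1/k}$.
- **(A5) Mean-square smoothness.** The variance of $g_{\mathcal B}(w)-g_{\mathcal B}(w')$ is at most $L^2\|w-w'\|^2/n$.

The cover in (A4) is unknown and may change with $w_c$. Assumption (A5) holds for independent sampling when each $f(\cdot;\xi)$ is $L$-smooth. Sampling from the pooled data, with $S=M$, allows arbitrary heterogeneity.

**Comparison.** Table 1 lists bounds that do not depend on the dataset size.

| Method | Vectors across the cut |
|---|---|
| SplitFed; Clapping with uncompressed refreshes | $\epsilon^{-4}$ |
| FedLite with whole-vector clustering, by (1) and (A4) | $\epsilon^{-2-\min(k,2)}$ |
| SplitFed with the estimator of Fang et al., under (A5) | $\epsilon^{-3}$ |
| Corollary 4.2, under (A4) | $\epsilon^{-4+4/(k+2)}$ |
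| **Theorem 4.3**, under (A4) and (A5) | $\epsilon^{-3+2/(k+2)}$ |
| **Lower bound** (bits divided by $d$, up to logarithms) | $\epsilon^{-3+2/(k+2)}$ |

*Table 1: Communication needed for $\mathbb E\|\nabla F\|^2\le\epsilon^2$.*

## 4 Proposed Method: FedProbe

**Overview.** FedProbe uses the FedLite gradient as a control variate. A few exact activations, called probes, estimate its bias. Small clusters need many centers but few probes, and we balance the two costs.

### 4.1 Forward Pass: Clusters and Probes

The clients quantize the batch. The server draws $m$ independent uniform positions $i_1,\dots,i_m$ in the batch, and their owners also upload the exact activations at those positions.

Any quantizer may be used. Under (A4) we use *$K$-clustering*: each client picks at most $K$ of its activations by farthest-point traversal and rounds the others to the nearest pick. This is a 2-approximation for the $K$-center problem (Gonzalez, 1985), so the error is at most
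$$\kappa=2RK^{-1/k}.\tag{2}$$
The upload consists of the centers, the cluster sizes, and the probes with their cluster indices. Other assignments stay on the client.

### 4.2 Backward Pass: Removing the Bias

The server returns $\nabla_zh$ at the centers and probes. The parties then compute their respective blocks of
$$\hat g(w)=\frac1n\sum_{\xi\in\mathcal B}\tilde g(w;\xi)+\frac1m\sum_{l=1}^m\big(\nabla f(w;\xi_{i_l})-\tilde g(w;\xi_{i_l})\big).\tag{3}$$
With $K$-clustering, at most $2(SK+m)$ vectors cross the cut. *Basic FedProbe* sets $w^{(t+1)}=w^{(t)}-\alpha\hat g(w^{(t)})$.

**Reusing Estimates.** *Nested FedProbe* takes a target $\epsilon\le\sigma$ and uses $K$-clustering with $\lambda=0$. Set
$$K=\max\Big\{2,\Big\lceil\Big(\frac{\Lambda R}{\epsilon\sqrt S}\Big)^{\frac{2k}{k+2}}\Big\rceil\Big\},\qquad N=SK+\frac{\Lambda^2\kappa^2}{\epsilon^2}\le5SK.\tag{4}$$
Let $H=\lceil\log_2(\sigma/\epsilon)\rceil$ and $j_*=\log_4N$. For $0\le j\le H$, define
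$$\pi_j=\frac{2^{-|j-j_*|/2}+2^{-(H-j)/2}}{11},\qquad n_j=\lceil4^j/\pi_j\rceil,\qquad m_j=\lceil N/\pi_j\rceil.$$
Summing the geometric series gives $\sum_j\pi_j\le1$.

The *level* of iteration $t\geq0$ is the largest $j\le H$ for which $2^j$ divides $t$. At level $j$, draw a fresh batch of size $n_j$. If $4^j\le N$, let $\hat g$ be its exact mean gradient. Otherwise use (3), with $m_j$ fresh probes for each evaluation. Then update
$$v_t=\begin{cases}\hat g(w^{(t)}),&j=H,\\ v_{t-2^j}+\hat g(w^{(t)})-\hat g(w^{(t-2^j)}),&j<H,\end{cases}\qquad w^{(t+1)}=w^{(t)}-\frac{v_t}{3L}.$$
The server stores the earlier iterates and estimates. Clients retain nothing between iterations.

### 4.3 Convergence Analysis

**Theorem 4.1 (No error floor).** *Assume (A1)–(A3). Use any quantizer whose mean squared error on each batch is at most $\kappa^2$. For every $m\ge1$ and $\alpha\le1/L$, basic FedProbe satisfies*
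$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|^2\le\frac{2\Delta}{\alpha T}+\alpha L\Big(\frac{\sigma^2}{BS}+\frac{\Lambda^2\kappa^2}{m}\Big).$$

With $\alpha=\sqrt{BS/T}$ and a single probe, every term is smaller than its counterpart in (1), and the floor $2\Lambda^2\kappa^2$ is gone. Substituting (2) gives the following.

**Corollary 4.2 (Messages sublinear in the batch size).** *Assume (A1)–(A4) and $B\ge2$. With $K=\lceil B^{k/(k+2)}\rceil$ and $m=SK$, the bound above is at most*
$$\frac{2\Delta}{\alpha T}+\frac{\alpha L(\sigma^2+4\Lambda^2R^2)}{BS}.$$

Taking $\alpha=1/L$ and $B,T=\Theta(\epsilon^{-2})$ gives the entry in Table 1.

To count bits, let $w^{(0)}$ be public, and let $G$ bound $\|z\|$ and $\|\nabla_zh\|$ over all samples at $w^{(0)}$. In bit counts we treat $k,S,L,\Delta,\sigma,\Lambda_i,R,G$ as constants.

**Theorem 4.3 (Total communication).** *Assume (A1)–(A5). Run nested FedProbe for $T=\lceil L\Delta/\epsilon^2\rceil$ iterations, and let $\hat w$ be a uniformly random iterate among the first $T$. Then $\mathbb E\|\nabla F(\hat w)\|^2\le12\epsilon^2$. The method draws $O(\sigma^2/\epsilon^2+T\sigma/\epsilon)$ samples and sends*
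$$O(N+T\sqrt N),\qquad N=O\Big(S+S^{\frac2{k+2}}(\Lambda R/\epsilon)^{\frac{2k}{k+2}}\Big),$$
*vectors across the cut, with absolute implied constants. The same guarantee holds in finite precision, using in expectation*
$$O\big(d\,\epsilon^{-3+\frac2{k+2}}\log(1/\epsilon)\big)$$
*bits across the cut and $O(|w_c|\,\epsilon^{-2}\log(1/\epsilon))$ bits to synchronize the client model.*

Assumption (A5) can be dropped if the parties remember their messages and re-evaluate them at new parameters.

**Theorem 4.4 (Without mean-square smoothness).** *Assume only (A1), (A3) with $\lambda=0$, and (A4). Suppose all $S=M$ clients participate and may keep state. Then some protocol attains $\mathbb E\|\nabla F(\hat w)\|^2\le2\epsilon^2$ with $\tilde O(d\,|w|\,\epsilon^{-3+2/(k+2)})$ bits in total. Here $\tilde O$ hides logarithms of $1/\epsilon$, $|w|$ and the dataset size.*

The proofs are in Appendices A–C.

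## 5 Optimality

Consider one client, whose private input is its dataset and the map $u$, and a server, whose private input is $h$. They share randomness, compute without limit, and exchange arbitrary messages for any number of rounds. Each block of $\hat w$ may be output by either party.

Call an instance *normalized* if it meets three conditions: $w^{(0)}=0$; each $f(\cdot;\xi)$ is $1$-smooth; and (A1)–(A5) hold for independent sampling with $\lambda=0$ and $L=\Delta=\sigma=\Lambda_i=R=G=1$.

**Theorem 5.1 (Lower bound).** *For every integer $k\ge1$ there are $c,\epsilon_0>0$ such that the following holds for all $d\ge k$ and $\epsilon\le\epsilon_0$. Suppose a protocol attains $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ on every normalized instance with $|w|\le c\log(1/\epsilon)$. Then on some such instance its expected communication is at least*
$$\frac{d\,\epsilon^{-3+2/(k+2)}}{\log^c(1/\epsilon)}\quad\text{bits}.$$

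On these instances model synchronization is a lower-order cost. Theorems 4.3 and 4.4 are therefore both optimal up to logarithms, with all communication counted.

The proof, in Appendix D, uses the scale $\delta\approx\epsilon^{2/(k+2)}$. The activation space holds $\delta^{-k}$ cells of that size. A correlation spread over all cells produces a gradient of size about $\epsilon$, and detecting it costs about $\delta^{-k}$ bits. We chain $1/(\delta\epsilon)$ such correlations along a path that cannot be skipped. A lifting theorem supplies the factor $d$.

## 6 Conclusion

Used as a control variate, activation clustering leaves no error floor and reduces the communication to $\tilde\Theta(d\,\epsilon^{-3+2/(k+2)})$ bits. These results are theoretical, and we have not measured $k$ or tested the method on real networks. The logarithmic factors and the optimal dependence on $S$ remain open. So does the exponent for arbitrarily large models without (A5), where Corollary 4.2 and Theorem 5.1 leave a gap.

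## Appendix A: Proof of Theorem 4.1

By (A3), the maps $z\mapsto\nabla_zh-\lambda z$ and $z\mapsto\nabla_{w_s}h$ are Lipschitz with constants $\Lambda_2$ and $\Lambda_1$. Hence
$$\|\nabla f(w;\xi)-\tilde g(w;\xi)\|\le\Lambda\|z-\tilde z\|.$$
Given the batch and its quantization, the probes are independent and uniform. Under this conditioning,
$$\mathbb E\hat g=g_{\mathcal B},\qquad\mathbb E\|\hat g-g_{\mathcal B}\|^2\le\Lambda^2\kappa^2/m.\tag{5}$$
So $\hat g$ is unbiased for $\nabla F$, with variance at most $V=\sigma^2/(BS)+\Lambda^2\kappa^2/m$. Smoothness and $\alpha L\le1$ give
$$\mathbb EF(w^{(t+1)})\le\mathbb EF(w^{(t)})-\frac\alpha2\mathbb E\|\nabla F(w^{(t)})\|^2+\frac{\alpha^2LV}2.$$
Sum over $t<T$ and divide by $\alpha T/2$. ∎

## Appendix B: Proof of Theorem 4.3

### B.1 Preliminaries

To cover rounding, we allow the update $w^{(t+1)}=w^{(t)}-\alpha(v_t+\zeta_t)$, where $\alpha=1/(3L)$ and $\|\zeta_t\|\le\epsilon$. Here $v_t$ is the exact-arithmetic estimate at the actual iterates. Put
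$$e_t=v_t-\nabla F(w^{(t)}),\qquad Q=\sum_{t<T}\mathbb E\|w^{(t+1)}-w^{(t)}\|^2.$$

Let $\nu_t=e_t$ at level $H$, and $\nu_t=e_t-e_{t-2^j}$ at level $j<H$. By (A2), (A5) and (5), the $\nu_t$ are martingale differences, and at level $j$
$$\mathbb E\|\nu_t\|^2\le2\pi_j\epsilon^2+\mathbf 1[j<H]\,\pi_jL^24^{-j}\,\mathbb E\|w^{(t)}-w^{(t-2^j)}\|^2.$$

Unrolling the recursion writes $e_t$ as a sum of terms $\nu_s$ of distinct levels. A term of level $j<H$ occurs for at most $2^j$ values of $t$. Also,
$$\|w^{(s)}-w^{(s-2^j)}\|^2\le2^j\sum_{s-2^j\le t<s}\|w^{(t+1)}-w^{(t)}\|^2,$$
and these windows are disjoint for different $s$ of level $j$. Orthogonality and $\sum_j\pi_j\le1$ give
$$\sum_{t<T}\mathbb E\|e_t\|^2\le2\epsilon^2T+L^2Q.\tag{6}$$

### B.2 Main Proof

**Accuracy.** For $w^+=w-\alpha g$, smoothness gives the following inequality, as in Li et al. (2021):
$$F(w^+)\le F(w)-\frac\alpha2\|\nabla F(w)\|^2-\Big(\frac1{2\alpha}-\frac L2\Big)\|w^+-w\|^2+\frac\alpha2\|g-\nabla F(w)\|^2.$$
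Sum it, using (6) and $\|e_t+\zeta_t\|^2\le2\|e_t\|^2+2\epsilon^2$:
$$\frac\alpha2\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|^2+\frac{2L}3Q\le\Delta+3\alpha\epsilon^2T.\tag{7}$$
Thus $\mathbb E\|\nabla F(\hat w)\|^2\le6L\Delta/T+6\epsilon^2\le12\epsilon^2$.

**Samples and vectors.** Iteration $0$ uses $O(4^H)$ samples and $O(N)$ vectors. After it, level $j$ occurs at most $T/2^j$ times. Each occurrence uses $O(4^j/\pi_j)$ samples and $O(\min(4^j,N)/\pi_j)$ vectors. The claimed totals follow from
$$\sum_j\frac{2^j}{\pi_j}\le11\sum_{j\le H}2^{(H+j)/2}=O(2^H),$$
$$\sum_j\frac{\min(4^j,N)}{2^j\pi_j}\le11\sqrt N\sum_j2^{-|j-j_*|/2}=O(\sqrt N).$$

**Bits.** A vector $x\in\mathbb R^p$ can be sent to accuracy $\iota$ with $O(p\log(2+\|x\|/\iota))$ bits. To do so, round its coordinates to multiples of $\iota/\sqrt p$, use a logarithmic-length integer code, and apply concavity.

Round all cut vectors, client gradients and updates of $w_c$ in this way. Each per-sample gradient changes by at most $(\Lambda_1+\Lambda_2\Lambda_3+\Lambda_3)\iota$. Their coefficients in $v_t$ have total absolute value at most $6(H+1)$. So $\|\zeta_t\|=O((H+1)\iota)$, and some $\iota=\Theta(\epsilon/(H+1))$ suffices.

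By (A3), every transmitted vector has norm $O(1+\max_t\|w^{(t)}-w^{(0)}\|)$, with models sent as offsets from $w^{(0)}$. The expectation of this maximum is at most $\sqrt{TQ}=O(1/\epsilon)$ by (7). Jensen's inequality gives $O(\log(1/\epsilon))$ expected bits per coordinate. Counts and indices add $O(\log(1/\epsilon))$ bits per vector. ∎

## Appendix C: Proof of Theorem 4.4

For two parameter vectors $w,w'$, put $z'=u(w'_c;\xi)$ and
$$\gamma(w,w';\xi)=\big[J(w_c;\xi)^\top\nabla_zh(w'_s;z');\ \nabla_{w_s}h(w_s;z')\big].$$
Once $z'$ and $\nabla_zh(w'_s;z')$ have been exchanged, the parties can evaluate their blocks of $\gamma$ at any $w$. We have $\gamma(w,w;\xi)=\nabla f(w;\xi)$. By (A3), $\gamma$ is $O(1)$-Lipschitz in $w'$, uniformly in $w$. Let $\tilde\gamma$ be the same expression with $z'$ replaced by its cluster center. Then $\|\gamma-\tilde\gamma\|\le\Lambda\kappa$.

**Protocol.** Take $K,N$ from (4). Set $D=|w|$, $q=\lceil\sqrt N\rceil$, $\eta=\epsilon/(4L)$ and $A=\lceil CD\log(2D/\epsilon)\rceil$, for a large constant $C$.

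Work in epochs of $q$ steps. At the first step $\tau$ of an epoch, the clients $K$-cluster their whole datasets. The parties exchange the centers and $m=\lceil A\kappa^2/\epsilon^2\rceil$ independent samples from the pooled data. At each later step $s$, they exchange $Aq$ fresh samples, evaluated at both $w^{(s)}$ and $w^{(s-1)}$. Writing $\operatorname{avg}$ for the respective sample means, define
$$v_t(w)=\mathbb E_\xi\tilde\gamma(w,w^{(\tau)};\xi)+\operatorname{avg}(\gamma-\tilde\gamma)(w,w^{(\tau)})+\sum_{s=\tau+1}^t\operatorname{avg}\big[\gamma(w,w^{(s)})-\gamma(w,w^{(s-1)})\big].$$

At step $t$, compute $v_t(w^{(t)})$ to accuracy $\epsilon/8$ and call the result $v$. If $\|v\|\le3\epsilon/4$, stop. Otherwise move to the point of the grid $w^{(0)}+\frac{\eta}{4\sqrt D}\mathbb Z^D$ nearest to $w^{(t)}-\eta v/\|v\|$. Stop in any case after $T=\lceil20L\Delta/\epsilon^2\rceil+1$ steps, and output the current point.

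**Accuracy.** For fixed $w$, the error $v_t(w)-\mathbb E_\xi\gamma(w,w^{(t)};\xi)$ is a sum of bounded martingale differences. Their squared bounds sum to
$$b^2=O\big(\kappa^2/m+q\epsilon^2/(Aq)\big)=O(\epsilon^2/A).$$
In a Hilbert space, such a sum exceeds $x$ in norm with probability at most $2e^{-x^2/(2b^2)}$ (Pinelis, 1994).

There are $(2D/\epsilon)^{O(D)}$ grid points within distance $2\eta T$ of $w^{(0)}$. Take a union bound over these points and over $t$, with $x=\epsilon/8$. It shows that $\|v-\nabla F(w^{(t)})\|\le\epsilon/4$ at every step, except with probability $\epsilon^5$.

On this event, each step lowers $F$ by at least
$$\tfrac78\eta\cdot\tfrac34\epsilon-\tfrac98\eta\cdot\tfrac14\epsilon-\tfrac L2\big(\tfrac98\eta\big)^2\ge\frac{\epsilon^2}{20L},$$
because grid rounding moves a point by at most $\eta/8$. So the stopping test is met, and $\|\nabla F(\hat w)\|\le\epsilon$. Off this event, $\|\nabla F(\hat w)\|\le\sqrt{2L\Delta}+2L\eta T=O(1/\epsilon)$. This contributes $O(\epsilon^3)\le\epsilon^2$ to the expectation for small $\epsilon$.

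**Cost.** The number of cut vectors is $O((T/q+1)(SK+m)+TAq)=O(AT\sqrt N)$. Synchronization takes $O(DT)$ numbers. Logarithmic precision suffices, as in Appendix B. ∎

## Appendix D: Proof of Theorem 5.1

### D.1 Preliminaries

We use three published results.

**Fact 1** (Hadar et al., 2019, inequalities (10) and (19); they credit the second to Liu, Cuff and Verdú). Let $(X,Y)$ consist of independent pairs of uniform signs with correlation $\rho$. Let $\Pi$ be the transcript of an interactive private-coin protocol on $(X,Y)$. Then
$$\mathrm{KL}(P^\rho_\Pi\|P^0_\Pi)\le\rho^2I(\Pi;X,Y),\qquad I(X;Y)-I(X;Y|\Pi)\le\rho^2I(\Pi;X,Y).$$
The last left-hand side equals $I(\Pi;X,Y)-I(\Pi;X|Y)-I(\Pi;Y|X)$. For $\rho^2\le1/2$ it follows that
$$\mathrm{KL}(P^\rho_\Pi\|P^0_\Pi)\le2\rho^2\big(I(\Pi;X|Y)+I(\Pi;Y|X)\big).\tag{8}$$

**Fact 2** (Razborov, 1992). Deciding with error $1/3$ whether two subsets of a $U$-element set intersect takes $\Omega(U)$ bits. This holds even if they share at most one element.

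**Fact 3** (Chattopadhyay et al., 2021, Theorem 1.2, for the inner-product gadget). Consider a search problem on $p$ bits with randomized query complexity $q$ at error $1/2$. Replace each bit by the inner product modulo 2 of two $b$-bit strings, one per party. If $b\ge C\log p$ for a large absolute constant $C$, the resulting problem needs $\Omega((q-O(1))b)$ bits at error $1/3$.

**Notation.** Symbols introduced below are local to this appendix. Fix a large integer $m$ and set
$$n=2\lceil(3k+5)\log_2m\rceil,\quad\eta=m^{-(k+2)},\quad\delta=m^{-2},\quad N=\delta^{-k},\quad\rho=n/\sqrt N.$$
Then $\eta\le m^{-3}$ and $\eta/\rho\le\delta$.

We write $a\lesssim b$ for $a\le n^{O(1)}b$, with an exponent depending only on $k$. A function has *size* $(a,r)$ if its $j$th derivative has norm $\lesssim ar^{-j}$ for $j=0,1,2$.

**Stages.** Assign levels to stages $p=1,\dots,P$ by reading the word
$$\big((0^m\,1)^m\,2\big)^{1/\eta},$$
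where powers denote repetition. Stage $p$ has radius $r_p=m^{\mathrm{level}(p)-2}$.

For $p<P$, let $\pi(p)$ be the first later stage of at least the same level. Put $\mathcal K_p=\pi^{-1}(p)$. We call $p$ *alive* during stages $p,\dots,\pi(p)$, and $P$ alive from its own stage onward.

During any stage, the older alive stages have distinct levels. Hence at most four stages are alive at once, and $|\mathcal K_p|\le3$. Give each level two *registers*, which its stages use alternately. Stages that share a register are never alive together.

**Edges.** There are forward edges $p-1\to p$, loops $p\to p$, and backward edges $p\to q$ for $q\in\mathcal K_p$. Each stage has at most five outgoing edges. A forward edge between two stages of level 0 is called *costly*. There are $Q=(m-1)m^{k+3}$ costly edges.

### D.2 A Hard Two-Party Problem

Let $\Omega_p\subset\{\pm1\}^n$ consist of the strings whose first half encodes $p$. The *key* $s_1\in\Omega_1$ is public. The other keys $s_p\in\Omega_p$ are independent and uniform. Put $\theta_p=s_{p-1}\odot s_p$, the coordinatewise product.

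For $s\in\Omega_p$, define table entries
$$c_{s,0}=\mathbf 1[s=s_p],\qquad c_{s,(j,i)}=\mathbf 1[s=s_p]\,(s_q)_i\quad(j\le5,\ i\le n),$$
where $q$ is the end of the $j$th edge out of $p$. If that edge is absent or costly, set $c_{s,(j,i)}=0$.

The parties receive the following inputs, drawn independently given the keys.

- For each table entry, the client gets $a_{s,\iota}$ and the server gets $b_{s,\iota}$. These form a uniform pair from $\{\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb R^3$ with inner product $c_{s,\iota}$.
- For each costly edge into $p$, each $i\le n$ and each $\nu\le N$, the client gets $X_{p,i,\nu}$ and the server gets $Y_{p,i,\nu}$. These are uniform signs with correlation $\rho\,\theta_{p,i}$.

**Lemma D.1.** *A protocol whose transcript determines $s_P$ with probability at least $1/3$ uses $\Omega(m^{3k+4}/n^2)$ bits in the worst case.*

*Proof.* Fix the coins, and suppose the protocol uses $C\le Q/(288\rho^2)$ bits. Otherwise there is nothing to prove. Let $\mu$ be the input distribution. For a costly edge into $j$, let $\mu_j$ be the same distribution with the blocks $X_j,Y_j$ made independent and uniform.

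*Step 1: some block is barely used.* Condition on the keys and all pairs $(a,b)$. The blocks $(X_j,Y_j)$ are now independent, and fixed sign changes make all correlations equal to $\rho$.

Condition further on $R_j=(X_{<j},Y_{>j})$. The client can privately sample $X_{>j}$ and the server $Y_{<j}$. So $\Pi$ is the transcript of a private-coin protocol on $(X_j,Y_j)$, the same protocol under $\mu$ and $\mu_j$. Independence of the blocks and the chain rule give
$$\sum_jI(\Pi;X_j|Y_j,R_j)\le\sum_jI(\Pi;X_j|X_{<j},Y)\le C.$$
Symmetrically, $\sum_jI(\Pi;Y_j|X_j,R_j)\le C$.

Apply (8) and average over the conditioning. For some $j$, the joint laws of the keys and $\Pi$ under $\mu$ and $\mu_j$ have divergence at most $4\rho^2C/Q\le1/72$. By Pinsker's inequality, the protocol succeeds under $\mu_j$ with probability at least $1/3-1/12=1/4$.

*Step 2: skipping a block solves disjointness.* Let the parties hold $\mathcal A,\mathcal B\subseteq\{\pm1\}^{n/2}$ with $|\mathcal A\cap\mathcal B|\le1$. They publicly sample all $\theta_p$ with $p\ne j$, all blocks $X,Y$ as under $\mu_j$, and a uniform $\omega_0\in\{\pm1\}^{n/2}$.

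Each $\omega\in\{\pm1\}^{n/2}$ defines keys $s_p^\omega$, by taking $\omega\odot\omega_0$ as the second half of $\theta_j$. For $p<j$, the table entries do not depend on $\omega$, because the only edge from these stages to later ones is costly. The parties sample those pairs publicly.

For $p\ge j$, the map $\omega\mapsto s_p^\omega$ is a bijection onto $\Omega_p$. Let $c$ be the value that the entry $(s_p^\omega,\iota)$ would have under the keys $s^\omega$.

- The client takes $e_1$ if $\omega\in\mathcal A$, and $e_2$ otherwise.
- The server takes $ce_1$ if $\omega\in\mathcal B$ and $c\ne0$, and $e_3$ otherwise.

Both then apply a fresh public uniform signed permutation of $\mathbb R^3$.

Signed permutations act transitively on the pairs with a given inner product. So if $\mathcal A\cap\mathcal B=\{\omega\}$, the inputs have exactly the law $\mu_j$, with keys $s^\omega$. The protocol then reveals $\omega$ with probability at least $1/4$, and two more bits verify it.

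Four repetitions decide disjointness with error below $1/3$. Fact 2 gives $C=\Omega(2^{n/2})=\Omega(m^{3k+5})$. ∎

Define $\hat\theta_{p,i}=(\rho N)^{-1}\sum_\nu X_{p,i,\nu}Y_{p,i,\nu}$. Call the input *good* if $|\hat\theta_{p,i}-\theta_{p,i}|\le1/2$ for all costly edges and all $i$. By Hoeffding's inequality, this fails with probability at most $2Qne^{-n^2/8}=o(1)$.

For an edge $e$ into $p$, put $\hat s_e=s_{p-1}\odot\hat\theta_p$ if $e$ is costly, and $\hat s_e=s_p$ otherwise. On good inputs, $(\hat s_e)_i(s_p)_i\in[1/2,3/2]$.

### D.3 A Potential Whose Stationary Points Reveal the Last Key

Fix the following smooth scalar functions.

- $\vartheta$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\psi(a)=\vartheta(2a-1)$.
- $\varphi$ is odd, equal to the identity on $[-2,2]$ and constant on $[3,\infty)$, with $0\le\varphi'\le1$. It acts coordinatewise on vectors.
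- $\zeta$ is even, with $\zeta(0)=0$ and $\zeta'(a)=\vartheta(a-1)$ for $a\ge0$.

The variable $x\in\mathbb R^{1+6n}$ consists of a clock $t$ and the six registers, each in $\mathbb R^n$. We write $v$ for a register divided by its radius $r$, and $v_p$ for the one that stage $p$ uses. Set
$$\chi_s(v)=\prod_i\psi(s_iv_i),\qquad\chi_p=\chi_{s_p}(v_p),\qquad o_p=1-\psi(\chi_p).$$
Thus $o_p$ indicates that the register misses its key. Add one public forward edge $0\to1$, with $\chi_0=1$ and $o_0=0$.

**Switches.** Stage $p$ occupies the clock interval $[t_p,t_{p+1}]$, where $t_1=0$, $t_{p+1}=t_p+4\ell_p$ and $\ell_p=n^2r_p$. Put $\vartheta_{p,i}(t)=\vartheta((t-t_p)/\ell_p-i)$ for $0\le i\le3$.

The forward edge into $p$ and the backward edges out of $p$ have the switch $\lambda_e=\vartheta_{p,0}-\vartheta_{p,3}$. The loop at $p$ has the switch $\lambda_e=\vartheta_{p,0}-\vartheta_{\pi(p),3}$, with the second term omitted for $p=P$.

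**Weights.** The penalty for missing a key grows with the clock, and is eventually handed to $\pi(p)$. Define recursively
$$\bar W_p(t)=2\int_{-\infty}^t\vartheta_{p,1}+\vartheta_{p,2}(t)\sum_{q\in\mathcal K_p}D_q,\qquad D_q=\bar W_q(t_{\pi(q)+1}).$$
Let $U(t)=2\int_{-\infty}^t\vartheta(t'-t_{P+1})\,dt'$. Put $W_p=(1-\vartheta_{\pi(p),2})\bar W_p$ for $p<P$, and $W_P=\bar W_P-U$. All weights are nonnegative.

The potential is
$$\Phi(x)=-t+U(t)+\sum_pW_p(t)\,o_p+\sum_{\text{registers}}r\sum_i\zeta(v_i)-\sum_{e=(q\to p)}r_p\lambda_e(t)\,\chi_q\big[6n+\langle\hat s_e,\varphi(v_p)\rangle\big].$$
On good inputs, each bracket lies in $[0,11n]$.

**Lemma D.2.** *On a good input, $\|\nabla\Phi(x)\|\le1/5$ implies $\operatorname{sign}(v_P)=s_P$.*

*Proof.* *Registers.* We first show that, for each edge $e=(q\to p)$,
$$\lambda_e(t)=1\text{ and }\chi_q\ge1/2\quad\Longrightarrow\quad\chi_p=1.\tag{9}$$
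At such a time $p$ is alive, so the terms of all other stages that use its register vanish.

Suppose $a=(s_p)_i(v_p)_i\le1$ for some $i$. Differentiate $\Phi$ along the unit coordinate direction of $x$ that increases $a$. Every weight term and every edge term contributes a nonpositive amount. The edge $e$ contributes at most $-\varphi'(a)/4$, and the $\zeta$ term contributes $\zeta'(a)\le0$. The sum is at most $-1/4$ for $a\in[-2,1]$, and at most $-1$ for $a<-2$. This contradiction proves (9).

Two consequences follow.

- (a) While the loop at $p$ is fully on, $o_p\in\{0,1\}$. This covers all times at which $W_p'\ne0$.
- (b) While $q\to p$ is fully on, $o_q=0$ implies $o_p=0$.

*Clock.* At most seven switches vary at any time. Each belongs to an edge whose end has radius at most that of the current stage. Their total contribution to $\partial_t\Phi$ is therefore $O(1/n)$. For $t\le t_{P+1}$,
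$$\partial_t\Phi=-1+\Sigma+O(1/n),\qquad\Sigma=\sum_qW_q'o_q.$$

We claim that $\Sigma=0$ or $\Sigma\ge2$. For $t<0$ we have $\Sigma=0$. In stage $p$, put $\tau=(t-t_p)/\ell_p$. Every older alive stage has $W_q'=2$, except those in $\mathcal K_p$ once $\tau>2$. We use (a) in each of the following cases.

- If $\tau\in[0,1]\cup[3,4]$, every $W_q'$ is $0$ or $2$.
- If $\tau\in[1,2]$, then $W_p'\ge0$. When $o_p=0$, every term is $0$ or $2$. When $o_p=1$, the forward edge forces $p>1$ and $o_{p-1}=1$, so $\Sigma\ge2$.
- If $\tau\in[2,3]$ and $o_p=0$, the backward edges force $o_q=0$ on $\mathcal K_p$. Again every term is $0$ or $2$.
- If $\tau\in[2,3]$ and $o_p=1$, then $W_p'=2+\vartheta_{p,2}'\sum_{q\in\mathcal K_p}D_q$, while $W_q'\ge-\vartheta_{p,2}'D_q$ on $\mathcal K_p$. So $\Sigma\ge2$.

Hence $|\partial_t\Phi|\ge1/2$ for $t\le t_{P+1}$, and we must have $t>t_{P+1}$. There,
$$\partial_t\Phi=-1+U'+(2-U')\,o_P,$$
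which equals $1$ if $o_P=1$. By (a), $o_P=0$. So $\chi_P>0$, which gives the claim. ∎

**Lemma D.3.** *The function $\eta W_p$ has size $(r_p^2,r_p)$. For each edge $e=(q\to p)$ with $q\ge1$, the functions $\eta r_p\lambda_e\chi_s(v_q)$ and $\eta r_p\lambda_e\chi_s(v_q)\varphi((v_p)_i)$ have size $(r_q^2,r_q)$.*

*Proof.* Consider $p$ together with all stages whose $\pi$-orbit reaches $p$. By induction, $D_p$ is at most twice the total length of their lifetimes. The same bound holds for $\sup W_P$ if the lifetime of $P$ is cut at $t_{P+1}+1$. At most four lifetimes overlap.

If $p$ has level $j<2$, these lifetimes lie in one maximal run of stages of level at most $j$, together with the next stage. That interval has length $8n^2/m$ for $j=0$, and $12n^2$ for $j=1$. For $j=2$, the whole interval has length $12n^2/\eta+1$.

Since $\eta\le m^{-3}$, all three cases give $\eta D_p\lesssim r_p^2$. The ramps in $W_p$ have length at least $r_p$, its linear part has slope $2$, and $\eta\le r_p$. This gives the derivative bounds.

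For an edge, let $r=\min(r_p,r_q)$. The $j$th derivative is $\lesssim\eta r_pr^{-j}$. No edge raises the level by more than one, so $\eta r_p\le\eta mr\le r^2$. Finally, $r^{2-j}\le r_q^{2-j}$ for $j\le2$. ∎

### D.4 Realizing the Potential as a Split Model

**Separating the Inputs.** Let $V$ be $\eta$ times the sum of $-t+U+\sum_pW_p$, the $\zeta$ terms, and the term of the edge $0\to1$. This function is public. Its gradient, its Hessian and $V(0)-\inf V$ are all $\lesssim1$.

We claim that
$$\eta\Phi(x)=V(x)+\sum_g\frac{r_g}{N_g}\sum_{\nu=1}^{N_g}\sum_sA_{g,\nu,s}B_{g,\nu,s}T_{g,s}(x).\tag{10}$$
Here $g$ ranges over $O(n)$ groups, each attached to a register of radius $r_g$. The string $s$ ranges over the sets $\Omega_q$ of the stages $q$ that use this register. The coefficients $A,B\in\{0,\pm1\}$ are known to the client and the server, respectively. The groups are of two kinds.

- For each register, table index $\iota$ and $l\le3$, take $N_g=1$, $A=(a_{s,\iota})_l$ and $B=(b_{s,\iota})_l$. For $\iota=0$, set
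$$r_gT_{g,s}=-\eta W_q\psi(\chi_s(v_q))-6n\eta\sum_{e=(q\to p)}r_p\lambda_e\chi_s(v_q).$$
For $\iota=(j,i)$, where the $j$th edge $e=(q\to p)$ is not costly, set
$$r_gT_{g,s}=-\eta r_p\lambda_e\chi_s(v_q)\varphi((v_p)_i).$$
- For each register of level 0, each $i\le n$ and each $l\le3$, take $N_g=N$. If $e=(q\to q+1)$ is costly, set $A=(a_{s,0})_lX_{q+1,i,\nu}$, $B=(b_{s,0})_lY_{q+1,i,\nu}$ and
$$T_{g,s}=-(\eta/\rho)\,s_i\,\lambda_e\chi_s(v_q)\varphi((v_{q+1})_i).$$

All unspecified terms are zero. Summing over $l$ recovers the table entries, and averaging over $\nu$ recovers $\rho\hat\theta$. This proves (10).

Each $T_{g,s}$ is public. It has size $(r_g,r_g)$, by Lemma D.3 and $\eta/\rho\le\delta$. It vanishes unless $s_iv_i\ge1/2$ for all $i$, so different $s$ give disjoint supports.

**Channels.** Let $w_c=x$. Let $w_s=y\in\mathbb R^{6n}$ be a second copy of the registers, with normalized form $\bar y=y/r$. Put $\Xi_s(v)=\prod_i\psi(8s_iv_i)$. These functions also have disjoint supports.

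A *channel* consists of a scalar $\alpha(x)$ computed by the client and a loss $H(y,\alpha)$ computed by the server. We use three kinds.

- For each $(g,\nu)$, a *product channel* has $\alpha=\sum_sA_{g,\nu,s}T_{g,s}$ and $H=\alpha\,r_g\sum_sB_{g,\nu,s}\Xi_s(\bar y)$, where $\bar y$ refers to the register of $g$.
- For each register coordinate, a *copy channel* has $\alpha=r\varphi(v_i)$ and $H=C_0r^2\log\cosh(\alpha/r-\bar y_i)$.
- One *potential channel* has $\alpha=V(x)$ and $H=\alpha$.

Each copy or potential channel forms its own group. Let $\Gamma=O(n)$ be the total number of groups. Let $\bar F(x,y)$ be the sum over groups of the average channel loss.

**Lemma D.4.** *For a suitable $C_0=n^{O(1)}$, $\|\nabla\bar F(x,y)\|\le\eta/10$ implies $\|\nabla\Phi(x)\|\le1/5$.*

*Proof.* Consider a coordinate $y_i$ of a register of radius $r$. The product channels contribute $\lesssim r$ to $|\partial_{y_i}\bar F|$, independently of $C_0$. The copy channel contributes $-C_0r\tanh(\varphi(v_i)-\bar y_i)$. Since $\eta\le r$, a large enough $C_0$ forces $|\varphi(v_i)-\bar y_i|\le1/4$ for every coordinate.

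In a neighborhood of $(x,y)$, these differences stay below $3/8$. There, $T_{g,s}\ne0$ implies $s_i\bar y_i>1/8$ for all $i$. So $\Xi_s(\bar y)=1$, and all other $\Xi_{s'}(\bar y)$ vanish.

By (10), $\bar F=\eta\Phi(x)+\Psi(x,y)$ on this neighborhood, where $\Psi$ is the sum of the copy losses. Since $|\varphi'|\le1$,
$$\|\nabla_x\Psi\|\le\|\nabla_y\Psi\|=\|\nabla_y\bar F\|\le\eta/10.$$
Hence $\eta\|\nabla\Phi\|\le\eta/5$. ∎

**Activations.** The dataset has one type of sample per channel. Duplicate samples so that all groups have equal mass.

Give each product or copy group a cube of side $4$ in $\mathbb R^k$, and line these cubes up in the half-space $z_1\ge0$, starting at the origin. Inside its group's cube, give each channel of radius $r$ its own cube of side $4r$, with center $c$. These fit because $N=\delta^{-k}$.

The activation of such a channel is $c+\beta\alpha(x)e_1$, where $\beta=n^{-O(1)}$ ensures $|\beta\alpha|\le r$. The potential channel has activation $-(1+V(x)-\inf V)e_1$.

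Let $\Theta$ be a smooth cutoff equal to $1$ on $[-1,1]^k$ and supported in $(-2,2)^k$. Define
$$h(y;z)=\sum_{\text{product, copy}}\Theta\Big(\frac{z-c}r\Big)\Big[H\Big(y,\frac{z_1-c_1}\beta\Big)-H(y,0)\Big]+\frac1\Gamma\sum_{\text{copy}}H(y,0)-z_1\vartheta(-z_1).$$
Then $F=\bar F/\Gamma$ up to an additive constant. The map $u$ depends only on the client's input, and $h$ only on the server's.

**Checking the Assumptions.**

- Each summand in the first sum has size $(r^2,r)$, and their supports are disjoint. The other terms have first and second derivatives $\lesssim1$. So the same holds for $h$.
- The Jacobian of $u$ is $\lesssim1$.
- On a channel of radius $r$, we have $\|\nabla^2u\|\lesssim1/r$ and $\|\nabla_zh\|\lesssim r$. On the potential channel both are $\lesssim1$. By the chain rule, every $f(\cdot;\xi)$ has gradient and Hessian $\lesssim1$.
- The copy losses are nonnegative and vanish at the origin, and the product losses are $\lesssim1$ in absolute value. Hence $F(0)-\inf F\lesssim1$. The initial activations also have norm $\lesssim1$.
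- All activations except that of the potential channel lie in a $k$-dimensional box of side $O(n)$. So (A4) holds with $R\lesssim1$.

Replace $u$ by $u/C_1$ and $h(y;z)$ by $h(y;C_1z)/C_1^3$, for a large $C_1=n^{O(1)}$. The instance is now normalized. On good inputs, Lemmas D.2 and D.4 give
$$\|\nabla F(w)\|\le\frac{\eta}{10\,\Gamma C_1^3}\quad\Longrightarrow\quad\operatorname{sign}(v_P)=s_P.\tag{11}$$
For $k<d<n^2$, pad the activations with zeros.

### D.5 The Factor $d$

Now let $d\ge n^2$. Encode each product $A_{g,\nu,s}B_{g,\nu,s}$ by two bits, for $m^{O(1)}$ bits in all. These bits determine the table entries, and hence $s_P$.

Consider the search problem of finding $s_P$ from these bits when they come from a good input. On other strings, accept any answer. A query can be simulated with $O(1)$ bits of communication. By Lemma D.1, the query complexity at error $1/2$ is therefore $\Omega(m^{3k+4}/n^2)$.

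By the volume bound for sphere packings, there is $b=\Theta(d)$ for which $\mathbb R^{d-k}$ contains unit vectors $E(\omega)$, $\omega\in\{0,1\}^{2b}$, at pairwise distance at least $1/2$. Apply Fact 3 with this $b$. The lifted problem needs $\Omega(d\,m^{3k+4}/n^2)$ bits.

In the lifted problem, each product equals $\operatorname{val}(\omega_s,\omega_s')$ for a fixed function $\operatorname{val}$ with values in $\{0,\pm1\}$. The client holds $\omega_s\in\{0,1\}^{2b}$ and the server holds $\omega_s'$. We suppress the indices $g,\nu$.

Modify each product channel as follows. The client uses $\alpha=\sum_sT_{g,s}$ and fills the last $d-k$ coordinates of the activation with
$$z'=r\sum_s\Xi_s(v)E(\omega_s).$$
Let $\Theta_0$ be a smooth radial bump with $\Theta_0(0)=1$, supported in the ball of radius $1/5$. The server uses
$$H(y,\alpha,z')=\alpha\,r\sum_s\Xi_s(\bar y)\sum_\omega\operatorname{val}(\omega,\omega'_s)\,\Theta_0\big(z'/r-E(\omega)\big).$$
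The other channels have $z'=0$.

Disjointness of supports shows that $z'$ has size $(r,r)$, and that $H$ has size $(r^2,r)$ for $|\alpha|\lesssim r$. Both bounds are uniform in $d$. If $T_{g,s}\ne0$ and $\Xi_s(\bar y)=1$, then $z'=rE(\omega_s)$ and $H=r\operatorname{val}(\omega_s,\omega'_s)T_{g,s}$, as before. So Lemma D.4 and the derivative bounds still hold.

It remains to check (A4).

- For $K\le2\Gamma$, one ball of radius $\lesssim1\lesssim K^{-1/k}$ suffices.
- For $K\ge\Gamma N$, each channel gets its own ball.
- Otherwise, give each single-channel group its own ball. The remaining channels have $\|z'\|\le\delta=N^{-1/k}\lesssim K^{-1/k}$. Cover the $k$-dimensional box with the other $K-\Gamma\ge K/2$ balls, and enlarge them by $\delta$.

After rescaling, the instance is normalized and (11) holds.

### D.6 Main Proof

Take the largest $m$ with $3\epsilon\le\eta/(10\Gamma C_1^3)$. Then $n=O(\log(1/\epsilon))$, $|w|=1+12n$, and
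$$m^{k+2}\ge\frac{1}{\epsilon\log^{O(1)}(1/\epsilon)}.$$

Suppose a protocol as in the theorem uses at most $C$ bits in expectation on every instance. Stop it after $9C$ bits, and let the party that outputs $\hat w_c$ announce $\operatorname{sign}(v_P)$. By (11) and two applications of Markov's inequality, this finds $s_P$ with probability at least $7/9$ on every good input.

If $d<n^2$, apply Lemma D.1. If $d\ge n^2$, apply Section D.5. In both cases,
$$9C+n=\Omega\big(d\,m^{3k+4}/n^4\big).$$
Since $(3k+4)/(k+2)=3-2/(k+2)$, the theorem follows. ∎
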